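\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Td}{\mathsf{T}}
\newcommand{\Tr}{\mathsf{T}^{\mathrm{rand}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Complexity Bounds for Convex Quadratic\\ Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

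\begin{document}
\maketitle

\begin{abstract}
Consider $m$ convex $L$-smooth quadratic objectives in unrestricted dimension and a starting point within distance $R$ of the weak Pareto set. Each oracle call returns all values and gradients. We bound the number of calls needed to find an $\varepsilon$-Pareto stationary point when $E=LR/\varepsilon$ is large. For one objective this number is $\Theta(\sqrt E)$. We prove: (i) for every fixed $m\ge2$, the deterministic complexity is $\sqrt E\,(\log E)^{2(m-1)}$, up to a power of $\log\log E$; (ii) for $m\ge\log_2E$, it is $E$, up to a power of $\log E$; (iii) for $m=\lfloor\theta\log E/\log\log E\rfloor$ with $\theta>0$ fixed and small, it is $E^{1/2+\theta+o(1)}$, whereas a randomized method needs only $E^{1/2+\theta/2+o(1)}$ calls. The lower bounds use a coupled lifting in which the scalarization weight selects one of many linear systems, and a resisting oracle hides which system is solvable.
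\end{abstract}

\section{Introduction}

Multiobjective optimization (MOO) seeks a compromise among objectives $f_1,\dots,f_m$. The usual target for a first-order method is a small Pareto stationarity gap $\cG(x)$, the distance from the origin to the convex hull of the gradients. For convex objectives, the gap vanishes exactly on the weak Pareto set.

Sampaio \cite{Sampaio} studies the oracle complexity of this task in terms of the smoothness constant $L$ and the distance $R$ from the starting point to that set. The lower bounds there lift a hard scalar function $g$ to the separable objectives $g(x_V)+\frac\gamma2\|x_W-a_i\|^2$. On convex quadratics they give a gap of order $LR/T^2$ after $T$ steps of an oblivious span method, which is the scalar rate. The upper bounds use a different radius $R_\lambda\ge R$, the distance to a minimizer of a scalarization fixed in advance. This leaves open what can be achieved when only $R$ is bounded, and whether the number of objectives matters. We address both questions for quadratics. Throughout, $E:=LR/\varepsilon$.

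\paragraph{Why quadratics do not reduce to one linear system}
For quadratic objectives the task is to find a weight $\lambda$ and a point $x$ with $\|H_\lambda x-b_\lambda\|\le\varepsilon$, where $H_\lambda$ and $b_\lambda$ are linear in $\lambda$. One of these systems has a solution of norm at most $R$, and $O(\sqrt E)$ calls would suffice if its weight were known. Other weights can be much harder, and testing one may itself cost $\sqrt E$ calls. The complexity therefore depends on how many weights must be tested separately.

\paragraph{Contributions}
Let $\Td_m(E)$ be the worst-case number of oracle calls of the best deterministic method on $m$ convex quadratics, with no bound on the dimension (Definition~\ref{def:complexity}). Below, $c,C>0$ are absolute constants and $E$ is sufficiently large.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Each additional objective costs two logarithms.} For $2\le m\le c\log E/\log\log E$,
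\[
\frac{\sqrt E}{(\log\log E)^{7/2}}\Bigl(\frac{c\log^2E}{m}\Bigr)^{m-1}
\le\Td_m(E)\le
\sqrt E\,\Bigl(\frac{C\log^2E}{m}\Bigr)^{m-1}\log\log E
\]
(Theorems~\ref{thm:few} and~\ref{thm:upper}). In particular, no deterministic method attains the rate $O(LR/T^2)$, even on two quadratics.

\item \textbf{Logarithmically many objectives square the complexity.} For $m\ge\log_2E$,
\[
E/(\log E)^{C}\le\Td_m(E)\le CE\log E
\]
(Theorem~\ref{thm:many} and Proposition~\ref{prop:any}).

\item \textbf{Randomization helps.} For each fixed $m\ge3$, a randomized method uses asymptotically fewer calls than any deterministic one. For $m=\lfloor\theta\log E/\log\log E\rfloor$ with fixed $0<\theta\le c$, the gain is polynomial: $E^{1/2+\theta/2+o(1)}$ calls against $E^{1/2+\theta+o(1)}$ (Corollary~\ref{cor:compare}).
\end{itemize}
Only oracle calls are counted. We do not bound the remaining arithmetic of our methods, and we do not claim that the randomized method is optimal.

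\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds and compares the rates, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Oracle complexity and first-order limits}
Resisting oracles go back to Nemirovsky and Yudin \cite{NY}. For one convex quadratic, the optimal residual after $T$ calls is of order $LR/T^2$ \cite{Nem}. The same gradient norm is attainable for every smooth convex function; see \cite{LOZ}. Under a value-gap assumption the rate is $1/T$ instead \cite{CDHS,KF}. For one positive definite linear system, randomization does not improve the dependence on the condition number \cite{BHSW,DEM}. It does help for finite sums when each call reveals a single component \cite{WS}. In our setting each call reveals all objectives.

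\paragraph{Multiobjective methods and parametric systems}
Convergence rates for multiobjective gradient and accelerated methods appear in \cite{FVV,TFY}. In the convex case they involve a radius that controls more than the nearest Pareto point. The count $\log^{2(m-1)}$ has a precedent in model reduction. Cohen, Dahmen, Dolbeault and Somacal \cite{CDDS} approximate the solutions of high-contrast diffusion problems with $m$ coefficients to accuracy $\delta$ in a space of dimension $O(\log^{2(m-1)}(1/\delta))$. Our upper bounds use their device of dyadic parameter cells with a Neumann series on each cell.

\paragraph{Our position}
The closest work is \cite{Sampaio}. We are not aware of an earlier lower bound for this quadratic problem that exceeds the scalar one. The main new ingredients are the adversary of Proposition~\ref{prop:hidden} and the coupled lifting of Theorem~\ref{thm:lift}. Several tools are borrowed. The chain in Lemma~\ref{lem:chain} is a vector-valued form of the convex instance in \cite{CDHS}. The determinant potential in Lemma~\ref{lem:split} is familiar from online row sampling \cite{CMP}, and the dyadic bound on triangular matrices is classical \cite{KP}. We also use Newman's products with geometrically spaced zeros \cite{Newman}, barycentric spanners \cite{AK}, and random projection of inverse quadratic forms as in \cite{SS}.

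\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Unmarked norms are Euclidean or spectral. We write $\Delta^m$ for the unit simplex, $e_j$ for a coordinate vector, $\Pi_Z$ for the orthogonal projection onto a subspace $Z$, and $X\ominus Z$ for the orthogonal complement of $Z$ in $X$. A subscript $\lambda\in\Delta^m$ denotes a weighted average, as in $f_\lambda=\sum_i\lambda_if_i$. The symbol $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless a subscript is shown. \emph{All results assume that $E$ exceeds an absolute constant.}

\subsection{Problem formulation}
The Pareto stationarity gap is
\[
\cG(x):=\min_{\lambda\in\Delta^m}\|\nabla f_\lambda(x)\|.
\]
The starting point is the origin. The class $\cQ_m(L,R)$ consists of all tuples of functions on some $\R^d$ that, up to additive constants, have the form
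\[
f_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad 0\preceq H_i\preceq LI\qquad(i=1,\dots,m),
\]
and for which there are $\lambda^\star\in\Delta^m$ and $x^\star$ with
\[
H_{\lambda^\star}x^\star=b_{\lambda^\star},\qquad\|x^\star\|\le R.
\]
The last condition says that the weak Pareto set is within distance $R$ of the origin \cite[Proposition~3.8]{Sampaio}.

\subsection{Oracle Model and Algorithm Classes}
A call at $x$ returns $(f_i(x),\nabla f_i(x))_{i=1}^m$. A method knows $m,d,L,R,\varepsilon$ and chooses each query as an arbitrary function of the earlier replies. No span condition is imposed. Its output counts as a query.

\begin{definition}[Complexity]\label{def:complexity}
$\Td_m(E)$ is the least $T$ such that some deterministic method, on every instance in $\cQ_m(L,R)$, queries a point with $\cG\le\varepsilon$ within $T$ calls. $\Tr_m(E)$ is defined in the same way for randomized methods that succeed with probability at least $2/3$ on every instance.
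\end{definition}

The rescaling $f_i\mapsto f_i(R\,\cdot)/(LR^2)$ shows that these numbers depend on $L,R,\varepsilon$ only through $E$. Repeating an objective shows that they are nondecreasing in $m$.

\section{Oracle Complexity Lower Bounds}\label{sec:lower}

The hard instance has three parts. The first is a matrix $H$ for which one of $N$ systems $Hy=e_j$ has a short solution, although none can be solved with few products. The second is a small multiobjective problem whose minimizer supplies the right-hand side $e_j$ when $\lambda$ is the $j$-th of $N$ special weights. The third is a chain that prevents a method from using any other weight.

\subsection{Hiding a Solvable System}

The adversary will sort directions into a subspace $Z_+$, which produces kernel vectors of $H$, and a subspace $Z_-$, on which it lets the method solve. It must keep every $e_j$ away from $Z_-$ and some $e_j$ orthogonal to $Z_+$. The following lemma, proved in Appendix~\ref{app:split}, shows that this can be done online.

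\begin{lemma}[Online splitting]\label{lem:split}
Let $N\ge2$. Suppose that at most $N/(9\log(2N))$ vectors of $\R^{2N}$ are submitted one at a time. There is a rule that maintains increasing, mutually orthogonal subspaces $Z_+,Z_-\subset\R^{2N}$, initially zero, with the following properties. Each submission adds at most one dimension to each subspace, and afterwards the submitted vector lies in $Z_+\oplus Z_-$. At the end,
\begin{enumerate}[label=(\alph*)]
\item $\|\Pi_{Z_-}e_j\|^2\le3/4$ for every $j\le N$;
\item $e_{j^\star}\perp Z_+$ for some $j^\star\le N$.
\end{enumerate}
\end{lemma}

We next make each submission cost about $k$ matrix-vector products.

\begin{proposition}[A hidden solvable system]\label{prop:hidden}
Let $N\ge2$ and $T\ge1$ be integers, let $k\ge1$ be real, and suppose that
\[
\ell:=\log_2(2N),\qquad\Gamma:=2k\ell^2,\qquad T\le Nk/(18\ell).
\]
Let $B:\R^{2N}\to\R^{2N+3T}$ be the inclusion of the first coordinates. There is a rule for answering adaptively chosen $y_1,\dots,y_T\in\R^{2N+3T}$ such that, at the end, the answers equal $Hy_1,\dots,Hy_T$ for a matrix $0\preceq H\preceq I$ with these properties.
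\begin{enumerate}[label=(\alph*)]
\item If $\alpha>0$ and $h\in\R^{2N}$ satisfies $\|h-e_j\|\le1/4$ for some $j\le N$, then
\[
\|Hy_t-\alpha Bh\|\ge\alpha/(7\sqrt\Gamma)\qquad\text{for all }t\le T.
\]
\item There is $j^\star\le N$ such that, whenever $\gamma>0$ and $\frac\gamma2I\preceq K\preceq\gamma I$, the system $(H+BKB^\top)y=Be_{j^\star}$ has a solution with
\[
\|B^\top y\|\le5\Gamma,\qquad\|y\|\le22\,\ell\,\Gamma^{3/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\R^{2N}$ with $\cR:=\operatorname{range}(B)$. We run the rule of Lemma~\ref{lem:split} in $\cR$ and write $X:=\cR\ominus(Z_+\oplus Z_-)$ for the undecided part.

\step{Step 1: The answers.}
Start with $U_0=U_0'=I$. When $y_t$ arrives, let $X_t$ be the current $X$, and let $O_t:=I-2\Pi_{Z_-}$ for the current $Z_-$. Choose orthonormal $u_t,u_t'$ orthogonal to $\cR$, to all earlier $u_j,u_j'$, and to $y_1,\dots,y_t$. Choose a unit vector $p_t\in X_t$ of which $\Pi_{X_t}U_{t-1}y_t$ is a multiple, and put
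\[
U_t:=\bigl(I-(p_t-u_t)(p_t-u_t)^\top\bigr)U_{t-1}.
\]
The new factor is the reflection that exchanges $p_t$ and $u_t$. Define $p_t'$ and $U_t'$ in the same way from $U_{t-1}'$ and $u_t'$. Answer
\begin{equation}\label{eq:answer}
\tfrac14\bigl(2y_t-U_t'^{\top}O_tU_ty_t-U_t^\top O_tU_t'y_t\bigr).
\end{equation}
Then let $D_t:=\sum_{j\le t}(p_jp_j^\top+p_j'p_j'^{\top})$. As long as some unit vector $v\in X$ has $v^\top D_tv>k$, submit it to the splitting rule.

The nonnegative quantity $\operatorname{tr}(\Pi_XD_t)$ grows by $2$ with each query and falls by more than $k$ with each submission. So the number $J$ of submissions satisfies $J\le2T/k\le N/(9\ell)$. Hence Lemma~\ref{lem:split} applies, and $X$ is never zero.

\step{Step 2: Two consistent matrices.}
Let $U:=U_T$ and $U':=U_T'$. With the final $Z_\pm$, define
\[
O:=I-2\Pi_{\cR\ominus Z_+},\qquad G:=\tfrac12(U'-OU),\qquad H:=G^\top G.
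\]
Define $\tilde G,\tilde H$ in the same way from $\tilde O:=I-2\Pi_{Z_-}$. Since $\|G\|\le1$, we have $0\preceq H\preceq I$. We claim that $Hy_t$ and $\tilde Hy_t$ both equal \eqref{eq:answer}.

Since $U_{t-1}y_t\perp u_t$, the vector $x:=U_ty_t$ is orthogonal to $X_t$. It is also orthogonal to $u_j,u_j'$ for $j>t$. The same is true of $O_tx$. All later $p_j,p_j'$ lie in $X_t$, so every later reflection fixes both $x$ and $O_tx$. Moreover, $O$, $\tilde O$ and $O_t$ agree on $X_t^\perp$. Therefore
\[
U'^{\top}OUy_t=U'^{\top}\tilde OUy_t=U_t'^{\top}O_tU_ty_t.
\]
The same argument applies with $U$ and $U'$ exchanged. As $4H=2I-U'^{\top}OU-U^\top OU'$, and likewise for $\tilde H$, the claim follows.

\step{Step 3: Two norm bounds.}
Let $P:=[p_1,\dots,p_T]$, and let $\Lambda$ be the lower triangular part of $P^\top P$, including its unit diagonal. Define $P',\Lambda'$ likewise. We show that
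\begin{equation}\label{eq:PL}
\|P\|,\|P'\|\le\sqrt\Gamma,\qquad\|\Lambda\|,\|\Lambda'\|\le2\ell\Gamma.
\end{equation}
List the distinct spaces $X_t$ as $X^1\supset\dots\supset X^{J'}$, where $J'\le J+1\le N-1$, and set $X^{J'+1}=0$. Group the columns of $P$ according to the value of $X_t$, and split the rows along the spaces $X^a\ominus X^{a+1}$. Then $P$ is block lower triangular. By the submission rule, the corner formed by row blocks $\ge a$ and column blocks $\le a$ has norm at most $\sqrt{k+1}$. Removing the middle corner leaves a direct sum of two triangular pieces whose corners obey the same bound. By induction, a piece with at most $2^r-1$ blocks has norm at most $r\sqrt{k+1}$. Taking $r=\lceil\log_2N\rceil\le\ell$ gives $\|P\|\le\sqrt\Gamma$.

For $\Lambda$, halve the index set $\lceil\log_2N\rceil$ times. The off-diagonal blocks created in one round are submatrices of $P^\top P$ in disjoint rows and columns, so together they have norm at most $\Gamma$. The remaining diagonal blocks have size at most $\lceil T/N\rceil\le k$ and entries bounded by $1$. Thus $\|\Lambda\|\le\ell\Gamma+k$. The primed bounds are identical.

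\step{Step 4: Coordinates.}
Let $Y$ be the span of $\cR$ and all $u_t,u_t'$. It is invariant under $H$. Write $y\in Y$ as $y=a+\sum_t\xi_tu_t+\sum_t\xi_t'u_t'$ with $a\in\cR$, and define $s,s'\in\R^T$ by
\begin{equation}\label{eq:xi}
\xi=P^\top a+\Lambda s,\qquad\xi'=P'^{\top}a+\Lambda's'.
\end{equation}
Applying the reflections in order gives $Uy=y+\sum_ts_t(p_t-u_t)$, and similarly for $U'$. Hence
\begin{equation}\label{eq:Gy}
2Gy=\bigl[(I-O)a+P's'-OPs\bigr]+\sum_ts_tu_t-\sum_ts_t'u_t',
\end{equation}
where the bracket lies in $\cR$. The same formula holds for $\tilde G$ with $\tilde O$. Let $\kappa(a)$ be the vector with $\cR$-component $a$ and $s=s'=0$. Then $\|\kappa(a)\|\le\sqrt{3\Gamma}\,\|a\|$. Also, $G\kappa(a)=0$ for $a\in Z_+$, and $\tilde G\kappa(a)=0$ for $a\in\cR\ominus Z_-$.

\step{Step 5: Proof of (a).}
Let $a$ be the unit vector along $e_j-\Pi_{Z_-}e_j$. Lemma~\ref{lem:split}(a) gives $\ip{a}{e_j}\ge1/2$, so $\ip ah\ge1/4$. Since $\ip{\kappa(a)}{Hy_t}=\ip{\kappa(a)}{\tilde Hy_t}=0$,
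\[
\|Hy_t-\alpha Bh\|\ge\frac{\alpha\ip ah}{\|\kappa(a)\|}\ge\frac{\alpha}{4\sqrt{3\Gamma}}\ge\frac{\alpha}{7\sqrt\Gamma}.
\]

\step{Step 6: Proof of (b).}
Take $j^\star$ from Lemma~\ref{lem:split}(b). By \eqref{eq:xi} and \eqref{eq:Gy}, $H+BKB^\top$ is positive definite on $Y$, so the system has a solution $y\in Y$. Split its $\cR$-component as $a=a_++a_-$ with $a_+\in Z_+$ and $a_-\perp Z_+$.

Pairing the system with $\kappa(a_+)$ gives $a_+^\top Ka=0$. Thus $a^\top Ka=a_-^\top Ka$, and the Cauchy--Schwarz inequality for $K$ yields $\|a\|\le\sqrt2\,\|a_-\|$. Pairing the system with $y$ gives $\|Gy\|^2\le\ip{e_{j^\star}}{a}\le\|a_-\|$. On the other hand, $(I-O)a=2a_-$, so \eqref{eq:PL} and \eqref{eq:Gy} give $\|a_-\|\le\sqrt{1+2\Gamma}\,\|Gy\|$. Consequently
\[
\|Gy\|\le\sqrt{3\Gamma},\qquad\|a\|\le5\Gamma,\qquad\|s\|,\|s'\|\le2\sqrt{3\Gamma}.
\]
By \eqref{eq:xi}, $\|\xi\|,\|\xi'\|\le(5+7\ell)\Gamma^{3/2}$. Since $\ell\ge2$, we get $\|y\|\le22\,\ell\,\Gamma^{3/2}$.
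\end{proof}

\subsection{A Chain That Enforces Linear Constraints}

Let $V_1,\dots,V_T:\R^r\to\R^{(r+1)T}$ be linear isometries with mutually orthogonal ranges, and write $v_{[j]}:=V_j^\top v$. For $w\in\R^r$ define
\[
\chi(w,v):=\tfrac12\bigl\|w-v_{[1]}/\sqrt T\bigr\|^2+\tfrac12\sum_{j=1}^{T-1}\|v_{[j]}-v_{[j+1]}\|^2.
\]

\begin{lemma}[Constraint chain]\label{lem:chain}
The quadratic $\chi$ is convex and $4$-smooth. For each $w$ there is $v$ with $\|v\|=T\|w\|$ and $\nabla\chi(w,v)=0$. Moreover, the $V_j$ can be chosen while answering $T$ adaptive first-order queries so that every query $(w,v)$ satisfies
\begin{equation}\label{eq:chain}
\|\nabla_w\chi\|\le T\|\nabla_v\chi\|,\qquad\|w\|\le2T\|\nabla_v\chi\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le2\chi\le2\|w\|^2+4\|v\|^2$, and $\chi$ vanishes at $v=\sqrt T\sum_jV_jw$. This proves the first two claims.

When query $t$ arrives, choose the range of $V_t$ orthogonal to the earlier ranges and to the $v$-parts of queries $1,\dots,t$. Then query $t$ has $v_{[j]}=0$ for all $j\ge t$. Its answer depends only on $V_1,\dots,V_t$, and $v_{[T]}=0$.

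Put $g_j:=V_j^\top\nabla_v\chi$. Telescoping gives $\sum_jg_j=-\nabla_w\chi/\sqrt T$ and $\sum_{i>j}g_i=v_{[j+1]}-v_{[j]}$. Each of these sums has norm at most $\sqrt T\|\nabla_v\chi\|$. This gives the first inequality in \eqref{eq:chain}, and also $\|v_{[1]}\|\le T^{3/2}\|\nabla_v\chi\|$. The second inequality follows from $w=\nabla_w\chi+v_{[1]}/\sqrt T$.
\end{proof}

\subsection{A Coupled Lifting Construction}

\begin{definition}[Selector]\label{def:selector}
Let $M\ge1$. An \emph{$(N,M)$-selector} with $m$ objectives consists of quadratics
\[
g_i(z)=\tfrac12z^\top A_iz-\bar b_i^\top z,\qquad M^{-1}I\preceq A_i\preceq MI,\qquad\|\bar b_i\|\le M,
\]
weights $\lambda^1,\dots,\lambda^N\in\Delta^m$, a linear map $Q$ into $\R^N$, and an affine map $\omega$. Both maps are $M$-Lipschitz, and the minimizers $z(\lambda):=A_\lambda^{-1}\bar b_\lambda$ satisfy:
\begin{enumerate}[label=(S\arabic*)]
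\item $Qz(\lambda^j)=e_j$ and $\omega(z(\lambda^j))=0$ for all $j$;
\item $\min_j\|\lambda-\lambda^j\|_1\le M\|\omega(z(\lambda))\|$ for all $\lambda\in\Delta^m$.
\end{enumerate}
\end{definition}

\begin{theorem}[Coupled lifting]\label{thm:lift}
Suppose that an $(N,M)$-selector with $m$ objectives exists, where $2\le N\le E$ and $M^{18}\le\sqrt E$. Then
\[
\Td_m(E)\ge c\,\min\Bigl\{\frac{N\sqrt E}{\log^{7/2}(2N)},\ \frac{E}{M^{18}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Normalization.}
Replace $A_i,\bar b_i,Q,\omega$ by $A_i/M$, $\bar b_i/M^3$, $M^2Q$ and $\omega(M^2\,\cdot)/M^3$. This divides $z(\lambda)$ by $M^2$ and preserves (S1). Now $\|z(\lambda)\|\le1$ and $\omega$ is $1$-Lipschitz. The identity
\begin{equation}\label{eq:lip}
z(\lambda)-z(\nu)=A_\lambda^{-1}\bigl[\bar b_\lambda-\bar b_\nu-(A_\lambda-A_\nu)z(\nu)\bigr]
\end{equation}
gives $\|z(\lambda)-z(\nu)\|\le2M^2\|\lambda-\nu\|_1$. With (S2), we obtain $\min_j\|Qz(\lambda)-e_j\|\le2M^9\|\omega(z(\lambda))\|$. Put $\bar M:=16M^9$. Then $\bar M^{-1}I\preceq A_i\preceq I$, $\|Q\|\le\bar M$, and
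\begin{equation}\label{eq:select}
\|\omega(z(\lambda))\|\le1/\bar M\quad\Longrightarrow\quad\min_{j\le N}\|Qz(\lambda)-e_j\|\le1/8.
\end{equation}
Append $N$ zero rows to $Q$, so that it maps into $\R^{2N}$.

\step{Step 2: The instance.}
With $\ell$ and $\Gamma$ as in Proposition~\ref{prop:hidden}, set
\begin{gather*}
\eta:=\frac{12}{E},\qquad k:=\frac{\sqrt E}{180\,\ell^{5/2}},\qquad
T:=\Bigl\lfloor\min\Bigl\{\frac{Nk}{18\ell},\frac{E}{864\bar M^2}\Bigr\}\Bigr\rfloor,\\
\alpha:=24\sqrt\Gamma\,\eta,\qquad\gamma:=2\alpha^2\bar M^3,\qquad\rho:=\sqrt\Gamma/T,\qquad\delta:=T\eta.
\end{gather*}
For large $E$ we have $k\ge1$, $\Gamma\le\sqrt E$ and $T\ge c\sqrt E$, so $\rho\le1$. The choices also give
\begin{equation}\label{eq:params}
\delta\le\frac1{72\bar M^2},\qquad\alpha\le24\delta\le\frac1{3\bar M^2},\qquad27\,\ell\,\alpha\,\Gamma^{3/2}\le1.
\end{equation}
For $x=(z,y,v)$, write $a:=B^\top y$ and $w:=(\omega(z),\rho a)$, and define
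\[
f_i(x):=g_i(z)-\alpha\ip{a}{Qz}+\tfrac\gamma2\|a\|^2+\tfrac12y^\top Hy+\chi(w,v).
\]
Given a deterministic method, we answer its first $T$ calls using Proposition~\ref{prop:hidden} for $H$ and Lemma~\ref{lem:chain} for $\chi$. This fixes an instance consistent with all answers.

The first three terms of $f_i$ have a convex sum, because $\bar M^{-1}\gamma\ge(\alpha\bar M)^2$. Hence $f_i$ is convex. Its Hessian has norm at most $1+\alpha\bar M+\gamma+4\le6$.

\step{Step 3: A nearby Pareto point.}
Let $\lambda:=\lambda^{j^\star}$ and $K:=\gamma I-\alpha^2QA_\lambda^{-1}Q^\top$, so that $\frac\gamma2I\preceq K\preceq\gamma I$. Let $y$ be $\alpha$ times the solution in Proposition~\ref{prop:hidden}(b), and put
\[
z:=z(\lambda)+\alpha A_\lambda^{-1}Q^\top a.
\]
Choose $v$ with $\nabla\chi(w,v)=0$ and $\|v\|=T\|w\|$. Then $\nabla_zf_\lambda=0$, $\nabla_vf_\lambda=0$, and by (S1),
\[
\nabla_yf_\lambda=Hy+BKa-\alpha Be_{j^\star}=0.
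\]
By \eqref{eq:params}, $T\|z-z(\lambda)\|\le T\alpha\bar M^2\|a\|\le\frac13\sqrt\Gamma\|a\|$. Since $\omega(z(\lambda))=0$, it follows that $\|v\|\le\frac43\sqrt\Gamma\|a\|$. Using $\|a\|\le5\alpha\Gamma$, we find
\[
\|x\|\le1+\tfrac{25}{3}\alpha\Gamma^{3/2}+22\,\ell\,\alpha\Gamma^{3/2}\le1+27\,\ell\,\alpha\Gamma^{3/2}\le2.
\]
So the instance belongs to $\cQ_m(6,2)$.

\step{Step 4: No query is $\eta$-stationary.}
Suppose that one of the $T$ queries $x=(z,y,v)$ has $\|\nabla f_\lambda(x)\|\le\eta$ for some $\lambda\in\Delta^m$. Write $\nabla_w\chi=\phi=(\phi_1,\phi_2)$, split like $w$. By \eqref{eq:chain}, $\|\phi\|\le\delta$ and $\|w\|\le2\delta$. Therefore
\[
\|\omega(z)\|\le2\delta,\qquad\alpha\|a\|\le2\alpha\delta/\rho=48\delta^2.
\]
The $z$-component of the gradient gives
\[
\|A_\lambda(z-z(\lambda))\|\le\eta+\|\phi_1\|+\alpha\bar M\|a\|\le3\delta.
\]
Thus $\|z-z(\lambda)\|\le3\bar M\delta$ and $\|\omega(z(\lambda))\|\le5\bar M\delta\le1/\bar M$. By \eqref{eq:select}, some $j\le N$ satisfies
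\[
\|Qz-e_j\|\le\tfrac18+3\bar M^2\delta\le\tfrac18+\tfrac1{24}.
\]
The $y$-component of the gradient is $Hy-\alpha Bh$, where $h:=Qz-\gamma a/\alpha-\rho\phi_2/\alpha$. Here
\[
\gamma\|a\|/\alpha\le96\bar M^3\delta^2\le\tfrac1{24},\qquad\rho\|\phi_2\|/\alpha\le\tfrac1{24}.
\]
So $\|h-e_j\|\le1/4$. Proposition~\ref{prop:hidden}(a) now gives $\|\nabla_yf_\lambda(x)\|\ge24\eta/7$, a contradiction.

Hence $\cG>\eta$ at all $T$ queries. Since $6\cdot2/\eta=E$, we conclude that $\Td_m(E)>T$.
\end{proof}

\subsection{Few Objectives: Two Logarithms per Objective}

Each weight can range over about $\log E$ orders of magnitude. We place about $(\log E)/m$ special values in each of them, and combine the $m-1$ free weights by means of a tree.

\begin{theorem}[Lower bound for few objectives]\label{thm:few}
There is an absolute constant $c>0$ such that, for $2\le m\le c\log E/\log\log E$,
\[
\Td_m(E)\ge\frac{\sqrt E}{(\log\log E)^{7/2}}\Bigl(\frac{c\log^2E}{m}\Bigr)^{m-1}.
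\]
\end{theorem}

\begin{proof}
Let $r:=m-1$. For an integer $n\ge2$ and $h>0$, to be chosen below, put
\[
t_a:=\frac{e^{-ah}}{m}\quad(a=1,\dots,n),\qquad\tau:=\frac{e^{-10/h}}{4n},\qquad\beta:=\frac{\tau}{4n}.
\]
The $N:=n^r$ special weights are indexed by $j\in\{1,\dots,n\}^r$. They are defined by $\lambda^j_l:=t_{j_l}$ for $l\le r$, with the remaining mass on objective $m$.

\step{Step 1: The objectives.}
Take the complete $n$-ary tree of depth $r$, with the children of each vertex labeled $1,\dots,n$. Its adjacency matrix $\mathcal A$ satisfies $\|\beta\mathcal A\|\le1/2$. The variable is $z=(\xi,\zeta)$, where $\xi$ is indexed by the vertices and $\zeta\in\R^{r\times n}$. Define
\begin{align*}
g_m(z)&:=\tfrac12\xi^\top(I-\beta\mathcal A)\xi-\xi_{\rm root}+\sum_{l,a}\bigl(\tfrac12\zeta_{l,a}^2-\zeta_{l,a}\bigr),\\
g_l(z)&:=g_m(z)+\sum_{a=1}^n\frac1{2t_a}\Bigl(\zeta_{l,a}^2+\sum_{u\text{ of depth }l\text{ and label }a}\xi_u^2\Bigr)\qquad(l\le r).
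\end{align*}
All Hessians lie between $\frac12I$ and $(\frac32+me^{nh})I$, and $\|\bar b_i\|=\sqrt{1+rn}$.

\step{Step 2: The map $\omega$.}
At $z(\lambda)$ we have $\zeta_{l,a}=t_a/(\lambda_l+t_a)$. By Lemma~\ref{lem:cauchy}(ii), there is an affine map $\omega$ into $\R^r$, with Lipschitz constant at most $2\sqrt n\,e^{5/h}$, such that
\[
\omega_l(z(\lambda))=\prod_{a=1}^n\frac{\lambda_l-t_a}{\lambda_l+t_a}.
\]
It vanishes at the special weights. Lemma~\ref{lem:cauchy}(iii) gives $\min_j\|\lambda-\lambda^j\|_1\le4re^{5/h}\|\omega(z(\lambda))\|$.

\step{Step 3: The map $Q$.}
Let $\varphi(x,s)\in\R^n$ have entries $\varphi_a(x,s):=(1+x/t_a-s)^{-1}$. Eliminate the tree variables from $\nabla g_\lambda=0$, starting at the leaves. A vertex $u$ of depth $l\ge1$ and label $a$ satisfies $\xi_u=\beta\varphi_a(\lambda_l,s_l)\,\xi_{{\rm parent}(u)}$, where
\[
s_r:=0,\qquad s_{l-1}:=\beta^2\sum_a\varphi_a(\lambda_l,s_l).
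\]
By induction, $0\le s_l\le2n\beta^2\le1/2$, and $s_l$ depends only on $\lambda_{l+1},\dots,\lambda_r$. The vector of leaf values is
\begin{equation}\label{eq:leaves}
\frac{\beta^r}{1-s_0}\;\varphi(\lambda_1,s_1)\otimes\dots\otimes\varphi(\lambda_r,s_r).
\end{equation}
Let $\Phi(s)$ be the matrix with columns $\varphi(t_1,s),\dots,\varphi(t_n,s)$. Lemma~\ref{lem:cauchy}(i) gives $\sigma_{\min}(\Phi(0))\ge\tau$. For $0\le s\le2n\beta^2$ we have $\|\Phi(s)-\Phi(0)\|\le2ns\le\tau/2$, so $\sigma_{\min}(\Phi(s))\ge\tau/2$.

Let $\psi_l(j_l,\dots,j_r)$ be the tensor product of factors $l,\dots,r$ in \eqref{eq:leaves} at the weight $\lambda^j$, with $\psi_{r+1}:=1$. Write $j'=(j_{l+1},\dots,j_r)$. For any coefficients $\mu$,
\[
\sum_{j_l,j'}\mu_{j_l,j'}\,\psi_l(j_l,j')=\sum_{j'}\bigl(\Phi(s_l(j'))\,\mu_{\cdot,j'}\bigr)\otimes\psi_{l+1}(j').
\]
By downward induction, the matrix with columns $\psi_l$ has least singular value at least $(\tau/2)^{r-l+1}$. Hence the $N\times N$ matrix of the leaf vectors at the special weights has least singular value at least $(\beta\tau/2)^r$. Let $Q$ restrict $z$ to the leaves and apply the inverse of this matrix. Then $Qz(\lambda^j)=e_j$ and $\|Q\|\le(2/(\beta\tau))^r$.

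\step{Step 4: Parameters.}
We have built an $(n^{m-1},M)$-selector with $\log M\le C_1(nh+m/h+m\log n)$, for an absolute constant $C_1$. Fix $c_1>0$ with $(72C_1+2)c_1\le1/2$. For $m\le c_1\log E/\log\log E$, take
\[
h:=\frac{m}{c_1\log E},\qquad n:=\Bigl\lfloor\frac{c_1^2\log^2E}{m}\Bigr\rfloor\ge2.
\]
Then $nh\le m/h=c_1\log E$ and $m\log n\le2c_1\log E$, so $NM^{18}\le\sqrt E$. Theorem~\ref{thm:lift} gives $\Td_m(E)\ge cN\sqrt E/\log^{7/2}(2N)$. Finally, $\log(2N)=O(m\log\log E)$, and the factor $m^{7/2}$ is absorbed by decreasing $c$ in $c^{m-1}$.
\end{proof}

\subsection{Many Objectives: A Nearly Linear Bound}

\begin{theorem}[Lower bound for many objectives]\label{thm:many}
If $m\ge\log_2E$, then $\Td_m(E)\ge E/(\log E)^C$.
\end{theorem}

\begin{proof}
Let $n:=\lfloor\frac12\log_2E\rfloor$, so that $2^n\ge\sqrt E/2$. By Theorem~\ref{thm:lift} and monotonicity in $m$, it suffices to build a $(2^n,O(n^3))$-selector with $2n$ objectives.

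Index the objectives by $i=(l,a)\in\{1,\dots,n\}\times\{0,1\}$. For $j\in\{0,1\}^n$, let $\lambda^j$ put mass $1/n$ on each $(l,j_l)$. In the complete binary tree of depth $n$, say that an edge has type $(l,a)$ if its lower endpoint has depth $l$ and label $a$. Let $z=(\xi,\zeta,\zeta')$, with $\xi$ indexed by the vertices and $\zeta,\zeta'\in\R^{2n}$. With $\mu:=1/(4n^3)$, put
\[
g_i(z):=\tfrac12\!\!\sum_{\{u,u'\}\text{ of type }i}\!\!(\xi_u-\xi_{u'})^2+\tfrac\mu2\|\xi\|^2-\mu\xi_{\rm root}
+\tfrac12\|\zeta\|^2-\zeta_i+\tfrac12\|\zeta'\|^2+\tfrac12(\zeta_i')^2-\zeta_i'.
\]
All Hessians lie between $\mu I$ and $3I$, and $\|\bar b_i\|\le2$.

At $\lambda^j$, the root is connected by edges of positive weight only to the path ending at leaf $j$. So $\xi$ is supported on that path. It is nonnegative by the discrete maximum principle, and summing the stationarity equations gives $\sum_u\xi_u=1$. Summing them below an edge shows that adjacent values on the path differ by at most $n\mu$. The value at leaf $j$ is therefore at least $\frac1{n+1}-n^2\mu\ge\frac1{4n}$, and it does not depend on $j$. Let $Q$ restrict to the leaves and divide by this value. Then $Qz(\lambda^j)=e_j$ and $\|Q\|\le4n$.

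For every $\lambda$, the minimizer has $\zeta_i=\lambda_i$ and $\zeta_i'=\lambda_i/(1+\lambda_i)$. Let $\omega$ have the components $(1+\frac1n)\zeta_i'-\zeta_i$ and $\zeta_{l,0}+\zeta_{l,1}-\frac1n$. It is $O(1)$-Lipschitz, and at $z(\lambda)$ these components equal
\[
\frac{\lambda_i(1/n-\lambda_i)}{1+\lambda_i}\qquad\text{and}\qquad\lambda_{l,0}+\lambda_{l,1}-\frac1n.
\]
This proves (S1). For (S2), let $\delta:=\|\omega(z(\lambda))\|$. The first components show that each $\lambda_i$ is within $4n\delta$ of $\{0,1/n\}$. If $\delta<1/(10n^2)$, the second components show that the rounded vector is some $\lambda^j$, so $\|\lambda-\lambda^j\|_1\le8n^2\delta$. Otherwise $\|\lambda-\lambda^j\|_1\le2\le20n^2\delta$ for every $j$.
\end{proof}

\begin{remark}[The coupling is needed]\label{rem:separable}
On the separable instances of \cite[Theorem~4.1]{Sampaio}, the $V$-component starts within $R$ of $\arg\min g$, and one gradient step settles the $W$-component. The scalar method of \cite{LOZ} therefore solves them in $O(\sqrt E)$ calls. In particular, the bound $\Omega(LR/T)$ stated for that family in \cite[Corollary~4.11]{Sampaio} cannot hold there with a universal constant. The constant in its proof depends on the base instance, and hence on $T$. Theorem~\ref{thm:many} recovers that rate up to logarithms, on quadratics, when $m\ge\log_2E$.
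\end{remark}

\section{Upper Bounds via Screening of Weights and Rate Comparison}\label{sec:upper}

In this section $L=R=1$, $\varepsilon=1/E$ and $f_i(0)=0$. A call at the origin reveals all $b_i$, and each later call reveals all products $H_ix$. For $\sigma>0$ define
\[
x_\sigma(\lambda):=(H_\lambda+\sigma I)^{-1}b_\lambda.
\]
Diagonalizing $H_\lambda$ gives
\begin{equation}\label{eq:facts}
\nabla f_\lambda(x_\sigma(\lambda))=-\sigma x_\sigma(\lambda),\qquad
\|x_{\sigma/2}(\lambda)\|\le2\|x_\sigma(\lambda)\|,\qquad
\|x_\sigma(\lambda^\star)\|\le1.
\end{equation}
Also $\|b_{\lambda^\star}\|\le1$. We use the standard Chebyshev bound, applied to the interval $[\sigma,1+\sigma]$; see \cite[Appendix~A.3]{Sampaio}.

\begin{lemma}[Chebyshev iteration]\label{lem:cheb}
For $0<\sigma\le1$ and $0<\delta\le1/2$, there is a polynomial $p$ of degree $O(\sigma^{-1/2}\log(1/\delta))$ with $|1-(\zeta+\sigma)p(\zeta)|\le\delta$ on $[0,1]$. Thus that many calls yield $x_\sigma(\lambda)$ with error at most $\delta\|x_\sigma(\lambda)\|$.
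\end{lemma}

\paragraph{Cells}
Assume $2\le m\le\log E$, and put $\vartheta:=E^{-3}/m$. For $2\le q\le\sqrt E$, a \emph{$q$-cell} is a nonempty set of the form
\[
\{\lambda\in\Delta^m:\ q^{j_i}\vartheta\le\lambda_i+\vartheta<q^{j_i+1}\vartheta\text{ for all }i\},\qquad j_i\in\{0,1,2,\dots\}.
\]
Each $j_i$ takes $O(\log_qE)$ values. Some weight is at least $1/m$, and its index takes at most $2+\log_2m$ values. So the number of $q$-cells satisfies
\begin{equation}\label{eq:cells}
n_q\le(C\log_qE)^{m-1}.
\end{equation}
For $\sigma\ge E^{-3}$ we have
\begin{equation}\label{eq:decomp}
H_\lambda+\sigma I=\sum_i(\lambda_i+\vartheta)H_i+\Bigl(\sigma I-\vartheta\sum_iH_i\Bigr),
\end{equation}
where the last term is positive semidefinite. Hence $H_\lambda+\sigma I\preceq q(H_\nu+\sigma I)$ whenever $\lambda$ and $\nu$ lie in the same $q$-cell.

\medskip
The next lemma interpolates $x_\sigma$ on each cell. Solving at all interpolation nodes to high accuracy would cost an extra factor $\log E$. We avoid this by lowering $\sigma$ gradually and taking nodes only among weights whose solutions have stayed short.

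\begin{lemma}[Screening]\label{lem:screen}
Let $2\le m\le\log E$ and $N_m:=(C\log^2E/m)^{m-1}$, for a sufficiently large $C$. Let $E^{-3}\le\sigma\le1$ and $1/E\le\delta\le1/2$. With $O(N_m\sigma^{-1/2}\log(N_m/\delta))$ calls, a deterministic method finds a set $\cC\subset\Delta^m$ containing $\lambda^\star$ and a map $\hat x$ on $\cC$ such that
\[
\|b_\lambda\|\le1,\qquad\|x_\sigma(\lambda)\|\le2,\qquad\|\hat x(\lambda)-x_\sigma(\lambda)\|\le\delta\qquad(\lambda\in\cC).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Polynomial approximation.}
Fix a $2$-cell and $s\ge E^{-3}$. Let $\bar H$ be the right side of \eqref{eq:decomp}, with $s$ in place of $\sigma$ and $2^{j_i+1}\vartheta$ in place of $\lambda_i+\vartheta$. Then $\bar H\succeq sI$. The matrix
\[
K_\lambda:=I-\bar H^{-1/2}(H_\lambda+sI)\bar H^{-1/2}
\]
is affine in $\lambda$ and satisfies $0\preceq K_\lambda\preceq\frac12I$ on the cell. Thus $x_s(\lambda)=\bar H^{-1/2}\sum_{j\ge0}K_\lambda^j\bar H^{-1/2}b_\lambda$. Where $\|b_\lambda\|\le1$, it is within $2^{1-D}E^3$ of a polynomial in $\lambda$ of degree at most $D$.

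The scalar polynomials of degree at most $D$ on $\Delta^m$ form a space of dimension $n:=\binom{D+m-1}{m-1}$. From $nx^D\le(1-x)^{-m}$ at $x=2^{-1/2}$, we get $n\le2^{D/2}4^m$. Hence some $D=O(\log E)$ gives
\begin{equation}\label{eq:D}
(2n+1)2^{1-D}E^3\le\frac1{2E},\qquad n\le\Bigl(\frac{C\log E}{m}\Bigr)^{m-1}.
\end{equation}
By \eqref{eq:cells}, we may assume $n_2\,n\le N_m$.

\step{Step 2: Interpolation on an arbitrary set.}
Every nonempty $\cC'\subset\Delta^m$ contains at most $n$ nodes $\nu^j$ such that
\[
\pi(\lambda)=\sum_jw_j(\lambda)\pi(\nu^j),\qquad|w_j(\lambda)|\le2,
\]
for all $\lambda\in\cC'$ and all polynomials $\pi$ of degree at most $D$. To see this, map each point of $\cC'$ to its vector of monomials. Among these vectors, choose a basis of their span whose volume is at least half the supremum, and apply Cramer's rule.

\step{Step 3: The method.}
Start with $\cC=\{\lambda:\|b_\lambda\|\le1\}$. Let $s$ run through the numbers $2^j\sigma\le1$, $j\ge0$, in decreasing order. We maintain that $\lambda^\star\in\cC$ and that $\|x_s\|\le4$ on $\cC$ at the start of each round. This holds in the first round, where $s>1/2$.

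In a round, apply Step~2 to the intersection of $\cC$ with each $2$-cell that it meets. At each node, use Lemma~\ref{lem:cheb} with relative accuracy $\delta/(16n)$ to compute $\hat x^j$ within $\delta/(4n)$ of $x_s(\nu^j)$. Set $\hat x(\lambda):=\sum_jw_j(\lambda)\hat x^j$. By \eqref{eq:D},
\[
\|\hat x(\lambda)-x_s(\lambda)\|\le\delta/2+1/(2E)\le\delta\qquad(\lambda\in\cC).
\]
Now delete from $\cC$ every $\lambda$ with $\|\hat x(\lambda)\|>3/2$. By \eqref{eq:facts}, $\lambda^\star$ survives. Every survivor has $\|x_s\|\le2$, and hence $\|x_{s/2}\|\le4$.

The round costs $O(N_ms^{-1/2}\log(N_m/\delta))$ calls. These costs form a geometric series.
\end{proof}

\begin{theorem}[Deterministic upper bound]\label{thm:upper}
For $2\le m\le\log E$,
\[
\Td_m(E)\le\sqrt E\,\Bigl(\frac{C\log^2E}{m}\Bigr)^{m-1}\log\log E.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:screen} with $\sigma=1/(4E)$ and $\delta=1/2$, and pick any $\lambda\in\cC$. With $O(\sqrt E\log E)$ further calls, compute $x$ within $2\sigma$ of $x_\sigma(\lambda)$. By \eqref{eq:facts}, $\cG(x)\le4\sigma=1/E$. The stated count follows from $N_m\ge\log E$ and $\log N_m=O(m\log\log E)$, after increasing $C$.
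\end{proof}

For large $m$, a standard regularization argument suffices.

\begin{proposition}[A bound independent of $m$]\label{prop:any}
For every $m$, $\Td_m(E)=O(E\log E)$.
\end{proposition}

\begin{proof}
Let $\sigma:=1/(4E^2)$ and $\psi(x):=\max_if_i(x)+\frac\sigma2\|x\|^2$, with minimizer $\bar x$. Since $\max_if_i\ge f_{\lambda^\star}(x^\star)\ge-\frac12$ and $\psi(0)=0$, we have $\|\bar x\|\le\sigma^{-1/2}$. Optimality gives a weight with $\nabla f_\lambda(\bar x)=-\sigma\bar x$, so $\cG(\bar x)\le1/(2E)$.

The function $\psi$ is a maximum of $\sigma$-strongly convex, $(1+\sigma)$-smooth functions. For such functions, Nesterov's minimax scheme \cite[\S2.3.3]{Nesterov} uses one call per step and guarantees
\[
\psi(x_t)-\psi(\bar x)\le2\bigl(1-\sqrt{\sigma/(1+\sigma)}\bigr)^t\bigl(\psi(0)-\psi(\bar x)\bigr).
\]
By strong convexity, $\|x_t-\bar x\|\le1/(2E)$ after $O(E\log E)$ steps. Since $\cG$ is $1$-Lipschitz, $\cG(x_t)\le1/E$.
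\end{proof}

A randomized method can stop screening at a larger $\sigma$, and then test all weights of a cell together.

\begin{theorem}[Randomized upper bound]\label{thm:rand}
For $2\le m\le\log E$, $2\le q\le\sqrt E$ and $2\le K\le E$,
\[
\Tr_m(E)\le C\sqrt{qE}\,\Bigl(\frac{N_m\log(N_mK)}{\sqrt K}+\sqrt K\,n_q\,m\log E\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\sigma_*:=c_0/(qE)$, with a small absolute constant $c_0$. Put $\sigma_1:=K\sigma_*$ and $\sigma_0:=\sigma_*/K$. Both lie in $[E^{-3},1]$. Apply Lemma~\ref{lem:screen} with $\sigma=\sigma_1$ and $\delta=1/K$. This accounts for the first term.

\step{Step 1: A score for weights.}
Define
\[
S(\lambda):=\sqrt{\sigma_1}\,\bigl\|(H_\lambda+\sigma_0I)^{-1/2}x_{\sigma_1}(\lambda)\bigr\|.
\]
Then $S(\lambda^\star)\le1$, because $\sigma_1\zeta^2\le(\zeta+\sigma_0)(\zeta+\sigma_1)^2$ for $\zeta\ge0$. For $\lambda\in\cC$, the identity $x_{\sigma_0}=x_{\sigma_1}+(\sigma_1-\sigma_0)(H_\lambda+\sigma_0I)^{-1}x_{\sigma_1}$ gives
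\begin{equation}\label{eq:score}
\|\nabla f_\lambda(x_{\sigma_0}(\lambda))\|=\sigma_0\|x_{\sigma_0}(\lambda)\|\le2\sigma_0+\sigma_*S(\lambda).
\end{equation}
It therefore suffices to find $\lambda\in\cC$ with $S(\lambda)=O(q)$.

\step{Step 2: One norm per cell.}
Let $s$ range over the numbers $4^j\sigma_0\le1$, $j\ge0$. For $\zeta\in[0,1]$,
\[
\frac{1}{6\sqrt{\zeta+\sigma_0}}\le\sum_s\frac{\sqrt s}{\zeta+s}\le\frac{4}{\sqrt{\zeta+\sigma_0}}.
\]
For the lower bound, keep the largest $s\le\zeta+\sigma_0$. For the upper bound, sum the geometric series on either side of $\zeta+\sigma_0$. Replace each $1/(\zeta+s)$ by its polynomial from Lemma~\ref{lem:cheb} with $\delta=1/2$. This gives a polynomial $p$ of degree $O(\sigma_0^{-1/2})$ with $\frac1{12}\le p(\zeta)\sqrt{\zeta+\sigma_0}\le6$ on $[0,1]$.

In each $q$-cell fix a weight $\nu$, and put $|x|_\nu:=\sqrt{\sigma_1}\|p(H_\nu)x\|$. Then $|x|_\nu\le6K\|x\|$. By \eqref{eq:decomp}, every $\lambda$ in the cell satisfies
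\begin{equation}\label{eq:equiv}
\frac{S(\lambda)}{12\sqrt q}\le|x_{\sigma_1}(\lambda)|_\nu\le6\sqrt q\,S(\lambda).
\end{equation}

\step{Step 3: A finite list.}
In the intersection of $\cC$ with each $q$-cell, take an $E^{-4}$-net for the metric $\|\lambda-\lambda'\|_1+\|b_\lambda-b_{\lambda'}\|$. The vectors $b_\lambda$ lie in the unit ball of a space of dimension at most $m$. So the nets can be chosen with $E^{O(m)}$ points in total.

Let $\lambda'$ be a net point within $E^{-4}$ of $\lambda^\star$ in its cell. An identity of the form \eqref{eq:lip} gives $\|x_{\sigma_1}(\lambda')-x_{\sigma_1}(\lambda^\star)\|\le E^{-4}/\sigma_1\le1/K$. Hence $|\hat x(\lambda')|_\nu\le6\sqrt q+12$.

\step{Step 4: Random projections.}
Draw $J=\lceil Cm\log E\rceil$ independent standard Gaussian vectors $g_j\in\R^d$. Compute $p(H_\nu)g_j$ for each $j$ and each cell. This takes $O(n_qJ\sigma_0^{-1/2})$ calls, which is the second term of the bound. For each net point we can now evaluate
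\[
\frac{\sigma_1}{J}\sum_{j=1}^J\ip{p(H_\nu)g_j}{\hat x(\lambda)}^2.
\]
This is $|\hat x(\lambda)|_\nu^2/J$ times a chi-square variable with $J$ degrees of freedom. It is within a factor $2$ of $|\hat x(\lambda)|_\nu^2$ except with probability $2e^{-cJ}$. By a union bound, all the estimates are this accurate with probability at least $2/3$.

On that event, the net point $\lambda$ with the least estimate has $|\hat x(\lambda)|_\nu=O(\sqrt q)$. Since $|\hat x(\lambda)-x_{\sigma_1}(\lambda)|_\nu\le6$, \eqref{eq:equiv} gives $S(\lambda)=O(q)$. For small $c_0$, the right side of \eqref{eq:score} is then at most $1/(2E)$. Finally, compute $x_{\sigma_0}(\lambda)$ to within $1/(2E)$, using $O(\sigma_0^{-1/2}\log E)$ more calls.
\end{proof}

\begin{corollary}[Rate comparison]\label{cor:compare}
Let $c$ be the constant of Theorem~\ref{thm:few}, and let $E\to\infty$.
\begin{enumerate}[label=(\roman*)]
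\item For fixed $m\ge2$, $\Td_m(E)=\sqrt E\,(\log E)^{2(m-1)+o(1)}$.
\item For fixed $m\ge3$, $\Tr_m(E)=O_m\bigl(\sqrt E\,(\log E)^{(3m-2)/2}\log\log E\bigr)=o(\Td_m(E))$.
\item For $m=\lfloor\theta\log E/\log\log E\rfloor$ with fixed $0<\theta\le c$,
\[
\Td_m(E)=E^{1/2+\theta+o(1)},\qquad\Tr_m(E)\le E^{1/2+\theta/2+o(1)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The deterministic statements follow from Theorems~\ref{thm:few} and~\ref{thm:upper}. In (iii) we use that $(C'\log^2E/m)^{m-1}=E^{\theta+o(1)}$ for every constant $C'>0$.

For (ii), apply Theorem~\ref{thm:rand} with $q=2$ and $K=(\log E)^{m-2}$. Note that $(3m-2)/2<2(m-1)$ when $m\ge3$. For (iii), take $q=E^{1/\log\log E}$ and $K=E^\theta$. Then $q=E^{o(1)}$, and \eqref{eq:cells} gives $n_q\le(C\log\log E)^{m-1}=E^{o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On convex quadratics, starting near the Pareto set is a strictly weaker guarantee than starting near the minimizer of a known scalarization. For deterministic methods and fixed $m$, the unknown weight costs a factor $\log^2E$ per additional objective, up to a power of $\log\log E$. With $\log_2E$ objectives the complexity rises from $\sqrt E$ to nearly $E$. Randomization removes part of the cost in the regimes of Corollary~\ref{cor:compare}(ii) and (iii).

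Three questions remain. Our deterministic bounds for fixed $m$ differ by a power of $\log\log E$. They do not determine the exponent of $E$ for $c\log E/\log\log E<m<\log_2E$. Finally, we have no matching randomized lower bound.

\appendix
\section{Derivations of the Auxiliary Results}

\subsection{The online splitting rule}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We maintain an increasing set $S$ of coordinates, initially $\{N+1,\dots,2N\}$. Let $\Pi_S$ be the projection onto these coordinates. The invariants are that $Z_+$ is supported on $S$ and that
\begin{equation}\label{eq:inv}
u_j^2\le\|\Pi_Su\|^2\qquad(u\in Z_-,\ j\notin S).
\end{equation}
Define $\|u\|_S^2:=\|\Pi_Su\|^2+N^{-1}\|u-\Pi_Su\|^2$. For a subspace $Z$, let $\det_S(Z)\le1$ be the determinant of this quadratic form in a Euclidean orthonormal basis of $Z$, with $\det_S(0)=1$. For a nonzero $v\perp Z$,
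\begin{equation}\label{eq:schur}
\det\nolimits_S(Z\oplus\R v)=\det\nolimits_S(Z)\,\min_{u\in Z}\frac{\|u+v\|_S^2}{\|v\|^2}.
\end{equation}

\step{Step 1: Enlarging $S$.}
Replace a submitted vector by its component orthogonal to $Z_+\oplus Z_-$. If this is zero, do nothing. Otherwise normalize it, call it $v$, and let $Z':=Z_-\oplus\R v$. By \eqref{eq:schur}, $\det_S(Z')\ge\det_S(Z_-)/N$.

As long as there are $j\notin S$ and $u\in Z'$ with $u_j^2>\frac14\|u\|_S^2$, add $j$ to $S$. By the determinant formula for a rank-one update, each addition multiplies $\det_S(Z')$ by at least $1+\frac14(1-1/N)\ge9/8$. When this stops, every $u\in Z'$ satisfies $\|\Pi_Su\|^2\ge\frac34\|u\|_S^2$, since at most $N$ coordinates lie outside $S$. Hence
\begin{equation}\label{eq:third}
u_j^2\le\tfrac13\|\Pi_Su\|^2\qquad(u\in Z',\ j\notin S).
\end{equation}
In particular, $\Pi_S$ is injective on $Z'$.

\step{Step 2: Splitting $v$.}
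Let $w\ne0$ be the component of $\Pi_Sv$ orthogonal to $\Pi_SZ_-$. It is supported on $S$ and orthogonal to $Z_+$ and $Z_-$, and $\ip wv=\|w\|^2$. Since $\dim(Z_+\oplus Z')<N$, we can choose $a\perp Z_+\oplus Z'$, supported on the last $N$ coordinates, with $\|a\|=\|w\|$. Then $a\perp\Pi_SZ'$, so $a\perp w$. Put
\[
z_+:=\tfrac12(w+a),\qquad z_-:=v-z_+.
\]
These vectors are orthogonal to each other and to the old $Z_\pm$, and $0<\|z_-\|\le1$. Add $z_+$ to $Z_+$ and $z_-$ to $Z_-$.

To check \eqref{eq:inv}, take $u_0$ in the old $Z_-$ and compare $u:=u_0+sz_-$ with $u':=u_0+sv\in Z'$. They agree outside $S$. For some $p$ in the old $\Pi_SZ_-$, we have $\Pi_Su'=p+sw$ and $\Pi_Su=p+\frac s2(w-a)$. Therefore
\[
\|\Pi_Su\|^2\ge\tfrac12\|\Pi_Su'\|^2,\qquad\|u\|_S^2\ge\tfrac12\|u'\|_S^2.
\]
The first inequality and \eqref{eq:third} give \eqref{eq:inv} for the new $Z_-$. The second and \eqref{eq:schur} give $\det_S(Z_-)\ge\frac12\det_S(Z')$ for the new $Z_-$.

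\step{Step 3: Proof of (b).}
After $J$ submissions and $r$ additions to $S$, we have $1\ge\det_S(Z_-)\ge(9/8)^r(2N)^{-J}$. Since $\log(9/8)>1/9$, it follows that $r<N$. So some $j^\star\le N$ remains outside $S$, and $e_{j^\star}\perp Z_+$.

\step{Step 4: Proof of (a).}
If $j$ never enters $S$, then \eqref{eq:inv} gives $u_j^2\le\frac12\|u\|^2$ on $Z_-$, which suffices. Otherwise, from the moment $j\le N$ enters $S$, follow the quantity
\[
\tau_j:=\|\Pi_{\Pi_SZ_-}e_j\|^2=\sup\{u_j^2:\ u\in Z_-,\ \|\Pi_Su\|\le1\}.
\]
At entry, $\tau_j\le1/2$ by \eqref{eq:inv}. Enlarging $S$ does not increase it. Step~2 adds the orthogonal direction $w-a$ to $\Pi_SZ_-$ and the orthogonal direction $w+a$ to $Z_+$. Since $a_j=0$, it increases $\tau_j$ and $\|\Pi_{Z_+}e_j\|^2$ by the same amount. Thus
\[
\|\Pi_{Z_-}e_j\|^2\le\tau_j\le\tfrac12+\|\Pi_{Z_+}e_j\|^2\le\tfrac32-\|\Pi_{Z_-}e_j\|^2,
\]
which is (a).
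\end{proof}

\subsection{Rational interpolation on a geometric grid}

\begin{lemma}\label{lem:cauchy}
Let $h>0$, $0<t_0\le1$ and $t_a:=t_0e^{-ah}$ for $a=1,\dots,n$. Put $F(x):=\prod_{a=1}^n\frac{x-t_a}{x+t_a}$. Then:
\begin{enumerate}[label=(\roman*)]
\item the matrix $\bigl(t_a/(t_j+t_a)\bigr)_{a,j=1}^n$ has least singular value at least $e^{-10/h}/(4n)$;
\item $F(x)=1+\sum_aw_a\frac{t_a}{x+t_a}$ with $|w_a|\le2e^{5/h}$;
\item $|F(x)|\ge\frac12e^{-5/h}\min_a|x-t_a|$ for $x\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_a$ be $F$ without its $a$-th factor. For $x>0$, let $t_a$ be the grid point nearest to $x$ on the logarithmic scale. For $j\ne a$, the $j$-th factor has modulus $\tanh(\frac12|\log(x/t_j)|)$, and $|\log(x/t_j)|\ge(|j-a|-\frac12)h$. The function $\log\coth(u/2)=2\sum_{i\text{ odd}}e^{-iu}/i$ is convex on $(0,\infty)$ and has integral $\pi^2/4$. Midpoint sums underestimate the integral of a convex function, so
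\begin{equation}\label{eq:Fa}
|F_a(x)|\ge\prod_{i\ge1}\tanh^2\bigl((i-\tfrac12)h/2\bigr)\ge e^{-\pi^2/(2h)}\ge e^{-5/h}.
\end{equation}
Since $x+t_a\le2$ for $x\le1$, this proves (iii); the case $x=0$ follows by continuity.

We have $F(\infty)=1$, and the residue of $F$ at $-t_a$ is $-2t_a/F_a(t_a)$. Together with \eqref{eq:Fa} at $x=t_a$, this gives (ii).

For (i), comparing residues shows that
\[
\frac{2t_jF(x)}{(x-t_j)F_j(t_j)}=\sum_{a=1}^n\frac{4t_j}{(t_j+t_a)F_j(t_j)F_a(t_a)}\cdot\frac{t_a}{x+t_a}.
\]
The left side equals $1$ at $t_j$ and $0$ at the other grid points. So the coefficients on the right are the entries of the inverse matrix. By \eqref{eq:Fa}, they are at most $4e^{10/h}$ in modulus, and the inverse has norm at most $4ne^{10/h}$.
\end{proof}

\end{document}
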